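# The Price of Naming the Dominators in Pareto Front Identification

Claude

*Autonomous unpublished manuscript*

**Abstract.** A learner can be confident that an arm of a multi-objective bandit is dominated without knowing by which arm. We ask how many more samples she needs if she must name a dominator for every arm she rejects. With $d\ge5$ independent Gaussian objectives, the worst-case ratio of the optimal high-confidence sample complexities is exactly $4d$. We also find the exact ratio for every covariance matrix in these dimensions. If she may give a shortlist of $s$ candidates instead, the ratio is exactly $1+1/s$ for two objectives. It tends to $4$ for three objectives, and for $d\ge5$ it is at least $(1+\sqrt d)^2$ for every $s$.

## 1 INTRODUCTION

Pareto front identification extends best arm identification to vector-valued rewards. Its first algorithms compare arms in pairs (Auer et al., 2016; Kone et al., 2023). They reject an arm when a confidence bound shows that a specific other arm dominates it. By following these comparisons, they can name a Pareto optimal dominator for each rejected arm at no extra cost.

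Asymptotically optimal algorithms work differently. crepon, Garivier and Koolen (2024) implement Track-and-Stop (Garivier and Kaufmann, 2016) by computing the cost of freeing an arm from all the Pareto optimal arms at once. This is the purpose of their enumeration of cells. Kone, Jourdan and Kaufmann (2025) reach the same bound by posterior sampling and allow correlated objectives. Neither guarantee says which arm dominates which.

We ask what this missing information costs. An experimenter who abandons a treatment will usually want to know what to use in its place. The answer also measures how many samples the enumeration of cells can save. In particular, it tells us whether the enumeration could be restricted to a few well-chosen Pareto arms for each rejected arm. crepon et al. (2024) report a gain of almost $2$ over a pairwise algorithm on one family of instances. To our knowledge, the largest possible gain has not been studied.

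A price of order $d$ for naming one dominator is easy to see. Our main contribution is a construction which gives the exact price, $4d$, for all $d\ge5$. The same construction shows that shortlists of any fixed length still cost more than a factor $d$. Its optimal allocations must add up weak evidence from very many dominators. We prove that this effect is absent in dimension two, and that in dimension three it is worth exactly a factor $4$ against long shortlists.

Our problem has several correct answers, and we use the framework of Degenne and Koolen (2019). Evidence is also pooled across arms in the minimum threshold problem (Kaufmann et al., 2018), but there a single witness is asymptotically optimal. Kone, Kaufmann and Richert (2025) ask the learner whether a rejected arm is infeasible or dominated, without asking by whom. Xue et al. (2026) compare characteristic times across preference and feedback models. Our argument in dimension two uses the phantom Pareto systems of the simulation literature (Hunter and McClosky, 2016; Feldman and Hunter, 2018).

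### 1.1 Setting

There are $K\ge2$ arms, and arm $k$ returns independent samples from $\mathcal N(\mu_k,\Sigma)$, where $\mu_k=(\mu_k^j)_{j\in[d]}$. The matrix $\Sigma$ is known and positive definite. We rescale the objectives so that its diagonal entries are $1$. Then

$$\min\{x^\top\Sigma^{-1}x:\ x^j=a\}=a^2\qquad\text{for all } j\in[d],\ a\in\mathbb R. \tag{1}$$

We write $x\preceq y$ if $x^j\le y^j$ for all $j$, and say that $y$ dominates $x$. The Pareto set $p(\mu)$ consists of the arms that no other arm dominates. The *margin* of arm $k$ over a point $z$, and the *gap* of an arm $i\notin p(\mu)$, are

$$m_k(z)=\min_{j\in[d]}(\mu_k^j-z^j)_+,\qquad \Delta_i=\max_{k\in p(\mu)}m_k(\mu_i).$$

A model is *regular* if all its gaps are positive. These are the models near which the Pareto set is constant.

### 1.2 Shortlists

Let $s\in\{1,2,\dots,\infty\}$. An *$s$-answer* consists of a set $P\subseteq[K]$ and, for each $i\notin P$, a list $S_i\subseteq P$ of at most $s$ arms. It is correct for $\mu$ if $P=p(\mu)$ and every $i\notin P$ is dominated by some member of $S_i$.

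For $s=1$ the learner names the dominators. For $s=\infty$ she may take $S_i=P$, which is ordinary Pareto front identification. A strategy with stopping time $\tau$ is $\delta$-PAC if, under every model, it stops with a wrong answer with probability at most $\delta$.

Section 2 expresses the sample complexity as an optimization problem. Section 3 states our results and proves them, with two proofs deferred to the appendices.

## 2 SAMPLE COMPLEXITY WITH SHORTLISTS

For weights $n\in[0,\infty)^K$, put

$$|n|=\sum_kn_k,\qquad \|\mu-\lambda\|_n^2=\sum_kn_k(\mu_k-\lambda_k)^\top\Sigma^{-1}(\mu_k-\lambda_k).$$

We call $n$ *feasible* for an answer at $\mu$ if $\|\mu-\lambda\|_n\ge1$ for every model $\lambda$ for which that answer is wrong. Let $C_s(\mu)$ be the least $|n|$ that is feasible for some $s$-answer. It is non-increasing in $s$, and $2C_\infty(\mu)$ is the usual characteristic time $T^*(\mu)$.

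**Proposition 1 (Optimal sample complexity).** *Every family of $\delta$-PAC strategies for $s$-answers satisfies, at every regular $\mu$,*

$$\liminf_{\delta\to0}\frac{\mathbb E_\mu[\tau]}{\log(1/\delta)}\ge2C_s(\mu).$$

*One family attains this limit at every regular $\mu$.*

Degenne and Koolen (2019) prove the corresponding result for scalar arms. Appendix A gives a proof for vector arms.

Feasibility splits into conditions for removing a point from the front and for adding one, as in crepon et al. (2024).

**Lemma 1 (Feasible weights).** *Let $P=p(\mu)$. The weights $n$ are feasible for $(P,(S_i))$ if and only if*

$$\inf\{\|\mu-\lambda\|_n^2:\ \lambda_k\preceq\lambda_l\}\ge1\qquad\text{for all distinct }k,l\in P, \tag{Rem}$$

$$n_i\,x^\top\Sigma^{-1}x+\sum_{k\in S_i}n_k\,m_k(\mu_i+x)^2\ge1\qquad\text{for all }i\notin P,\ x\in\mathbb R^d. \tag{Add}$$

*Proof.* Let $E$ be the set of models in which two arms of $P$ are comparable or some list contains no dominator. The answer is wrong on $E$. If it is wrong at some $\lambda\notin E$, then $\lambda_k\preceq\lambda_i\preceq\lambda_l$ for some $k,l\in P$ and $i\notin P$. This forces $k=l$ and $\lambda_i=\lambda_k$, so raising $\lambda_i$ slightly gives a model in $E$. It therefore suffices to measure the distance to $E$.

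The first part of $E$ gives (Rem). For the second, move arm $i$ by $x$. Each $k\in S_i$ must then fall below it in one coordinate, which by (1) costs $n_km_k(\mu_i+x)^2$ in the infimum. ∎

Minimizing one coordinate at a time gives two closed forms. For a list $S_i=\{k\}$, condition (Add) reads

$$1/n_i+1/n_k\le m_k(\mu_i)^2. \tag{2}$$

For $\Sigma=I$, condition (Rem) reads

$$1/n_k+1/n_l\le\|(\mu_k-\mu_l)_+\|^2. \tag{3}$$

## 3 PRICING THE SHORTLISTS

We define the price of lists of length $s$ by

$$\rho(\Sigma,s)=\sup_{K\ge2}\ \sup_{\mu\text{ regular}}\frac{C_s(\mu)}{C_\infty(\mu)},\qquad \rho_{d,s}=\rho(I_d,s).$$

Let $\kappa(\Sigma)=\min\{y^\top\Sigma^{-1}y:\ y\succeq\mathbf 1\}$. Note that $\kappa(I_d)=d$, and that $\kappa(\Sigma)\ge1$ by (1).

**Theorem 1 (Price of naming a dominator).** *In every dimension, $\rho(\Sigma,1)\le4\kappa(\Sigma)$. If $d\ge5$, equality holds for every $\Sigma$. In particular, $\rho_{d,1}=4d$ for $d\ge5$.*

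**Theorem 2 (Price of a shortlist).** *For every finite $s\ge1$:*

1. *$\rho_{1,s}=1$ and $\rho_{2,s}=1+1/s$.*
2. *$4\le\rho_{3,s}<12$, and $\rho_{3,s}\to4$ as $s\to\infty$.*
3. *$\rho_{4,1}\ge8$ and $\rho_{4,s}\ge(1+\sqrt2)^2$.*
4. *For $d\ge5$,*
$$(1+\sqrt d)^2\ \le\ d\Big(1+\frac1{\sqrt{\min(s,d)}}\Big)^2\ \le\ \rho_{d,s}\ \le\ 4d .$$

The case $d=1$ is immediate, since the Pareto set is a single arm. We prove the general upper bound first, then the lower bounds for $d\ge3$, and finally the remaining claims in dimensions two and three.

### 3.1 Buying a dominator

To *buy a dominator* for $i\notin p(\mu)$, choose $k\in p(\mu)$ with $m_k(\mu_i)=\Delta_i$, set $S_i=\{k\}$, and add weight $2/\Delta_i^2$ to both $i$ and $k$. This costs $4/\Delta_i^2$ and ensures (2).

**Lemma 2 (Cost of buying all dominators).** *Let $n$ be feasible for the full lists $S_i=P=p(\mu)$. Then $\Delta_i^{-2}\le\kappa(\Sigma)\,n_i$ for all $i\notin P$, and*

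$$C_1(\mu)\le\sum_{k\in P}n_k+4\kappa(\Sigma)\sum_{i\notin P}n_i .$$

*Proof.* Let $y$ attain $\kappa(\Sigma)$. At $x=\Delta_iy$ all the margins in (Add) vanish, so $n_i\Delta_i^2\kappa(\Sigma)\ge1$. Now keep the weights of the Pareto arms, which preserves (Rem), set the others to zero, and buy a dominator for each $i\notin P$. ∎

This proves $\rho(\Sigma,s)\le4\kappa(\Sigma)$ for all $s$.

*Example.* Let $\Sigma=I$. Put many arms at the origin and add $d$ Pareto arms, the $j$-th being equal to $1$ in coordinate $j$ and very large elsewhere. The Pareto arms need a negligible share of the samples. An arm at the origin must travel a squared distance $d$ to escape all of them, but only $1$ to escape a named one. So $C_1/C_\infty$ tends to $d$. Lists of length $d$ cost nothing here.

To go further, we replace each of these $d$ arms by a crowd of lightly sampled arms. Each member of a crowd dominates many arms, which makes the crowds cheap. The gaps of the arms it dominates are all on different scales, so that sampling it heavily for one of them saves almost nothing on the others. Root-to-leaf paths in a tree have this structure. The difficulty is to obtain it in all $d$ coordinates at once.

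### 3.2 Embedding products of trees

Let $\mathcal T$ be the complete $B$-ary tree with depths $0,\dots,h-1$, and let $V=\mathcal T^r$. For $a\in[r]$, an *$a$-chain* is a subset of $V$ in which component $a$ runs along a root-to-leaf path and the other components are fixed. Every chain has $h$ elements.

Given $c:V\to\mathbb Z^d$ and a chain $\gamma$, let $c(\gamma)$ be the coordinatewise maximum of $c$ over $\gamma$. We call $c$ *separating* if, for every chain $\gamma$ and every $t\in V$,

$$c(t)\preceq c(\gamma)\ \Longrightarrow\ t\in\gamma .$$

A coordinate $j$ is *flat* if $c^j(t)$ does not depend on one of the components of $t$. We fix such a component and call it $a(j)$.

**Lemma 3 (Separating maps).** *For all $B,h\ge2$ there is a separating map with $r\le3$ and with $q$ flat coordinates, where $q=1$ for $d=3$, $q=2$ for $d=4$, and $q=d$ for $d\ge5$.*

*Proof.* Let $M=|\mathcal T|$. Let $L,R:\mathcal T\to\{0,\dots,M-1\}$ be the ranks in the left-to-right and right-to-left preorder traversals. We use the classical fact (see Dietz, 1982) that $u$ lies on the path from the root to $v$ if and only if $L(u)\le L(v)$ and $R(u)\le R(v)$.

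Write $L_a=L(t_a)$ and $R_a=R(t_a)$. Let $\gamma$ be an $a$-chain whose path ends at the leaf $v$, and suppose $c(t)\preceq c(\gamma)$. We must show that $t$ agrees with $\gamma$ outside component $a$, and that $L_a\le L(v)$ and $R_a\le R(v)$.

For $d=3$, take $r=1$ and $c=(0,L_1,R_1)$. This map is separating and its first coordinate is flat.

For $d=4$, take $r=2$ and

$$c=(L_1,\ L_2,\ R_2-ML_1,\ R_1-ML_2).$$

The first two coordinates are flat. For a $1$-chain, coordinate 2 bounds $L_2$ from above by its value on $\gamma$, and coordinate 4 bounds it from below by the same value. This determines $t_2$. Coordinates 1 and 4 then give $L_1\le L(v)$ and $R_1\le R(v)$. The case of a $2$-chain is symmetric.

For $d\ge5$, take $r=3$ and

$$c=\big(ML_1+L_3,\ -ML_1-L_3,\ ML_2+R_3,\ -ML_2-R_3,\ R_1+R_2,\ 0,\dots,0\big).$$

Every coordinate omits a component, so all are flat. We check the three kinds of chain.

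- On a $1$-chain, coordinates 3 and 4 are constant and opposite. They determine $ML_2+R_3$, hence $t_2$ and $t_3$. Coordinates 1 and 5 then give $L_1\le L(v)$ and $R_1\le R(v)$.
- On a $2$-chain, coordinates 1 and 2 determine $t_1$ and $t_3$ in the same way. Coordinates 3 and 5 give $L_2\le L(v)$ and $R_2\le R(v)$.
- On a $3$-chain with fixed components $u_1,u_2$, coordinates 1 and 2 give $ML(u_1)\le ML_1+L_3\le ML(u_1)+L(v)$. Hence $t_1=u_1$ and $L_3\le L(v)$. Likewise, coordinates 3 and 4 give $t_2=u_2$ and $R_3\le R(v)$. ∎

### 3.3 Comparing the two sample complexities

**Lemma 4 (From separating maps to bandits).** *Let $J$ be the set of $q$ flat coordinates given by Lemma 3, and let*
$$\kappa_J=\min\{y^\top\Sigma^{-1}y:\ y^j\ge1\text{ for all }j\in J\}.$$
*If $s=1$, or if $\Sigma=I$ and $s$ is finite, then*

$$\rho(\Sigma,s)\ge\kappa_J\Big(1+\frac1{\sqrt{\min(s,q)}}\Big)^2 .$$

We have $\kappa_J=\kappa(\Sigma)$ when $d\ge5$, and $\kappa_J=q$ when $\Sigma=I$. So the lemma completes Theorem 1 and gives all the lower bounds of Theorem 2 for $d\ge3$. We prove it in three steps.

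#### 3.3.1 Constructing the model

For $t\in V$, let $|t|$ be the sum of the depths of its components, and put $\Delta_t=B^{|t|/2}$. Let $Z>\max_t\Delta_t$ be a large number, to be chosen last. The model has one arm for each $t\in V$, and one arm $(j,\gamma)$ for each $j\in J$ and each $a(j)$-chain $\gamma$. With $e_j$ the $j$-th basis vector, their means are

$$\mu_t=2Z\,c(t)-\Delta_t\mathbf 1,\qquad \mu_{j,\gamma}=2Z\,c(\gamma)+Z(\mathbf 1-e_j).$$

The model has three properties.

**(a)** If $t\in\gamma$, then $\mu_{j,\gamma}-\mu_t$ equals $\Delta_t$ in coordinate $j$ and is at least $Z+\Delta_t$ in every other coordinate. This holds because $c^j$ is constant on $\gamma$.

**(b)** If $t\notin\gamma$, then $(j,\gamma)$ does not dominate $t$. Indeed, $c(t)$ exceeds $c(\gamma)$ in some coordinate, and there $\mu_t$ exceeds $\mu_{j,\gamma}$ by at least $Z-\Delta_t$.

**(c)** Each arm $(j,\gamma)$ exceeds each other arm $(j',\gamma')$ by at least $Z$ in some coordinate. If $\gamma\ne\gamma'$, apply separation to an element of $\gamma\setminus\gamma'$. If $\gamma=\gamma'$, use coordinate $j'$.

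So the model is regular, its Pareto arms are the pairs $(j,\gamma)$, and arm $t$ has gap $\Delta_t$. Put $H=\sum_{t\in V}\Delta_t^{-2}$.

#### 3.3.2 Identifying the front

For a chain $\gamma$, let $\omega_\gamma=\min_{t\in\gamma}\Delta_t^{-2}$. Counting the leaves below $t_a$ shows that, for each $a\in[r]$ and $t\in V$,

$$\sum_{a\text{-chains }\gamma\ni t}\omega_\gamma=\Delta_t^{-2},\qquad\text{and hence}\qquad\sum_{a\text{-chains }\gamma}\omega_\gamma=\frac Hh. \tag{4}$$

Fix $\varepsilon\in(0,1)$ and set

$$n_t=\frac1{(1-\varepsilon)^2\kappa_J\Delta_t^2},\qquad n_{j,\gamma}=\frac{\omega_\gamma}{\varepsilon^2}.$$

These weights do not depend on $Z$. By (c) and (1), we can take $Z$ so large that (Rem) holds and $n_tZ^2\ge1$ for all $t$.

We check (Add) for arm $t$ with the full list. If some coordinate of $x$ exceeds $Z$, the first term is at least $1$. The same is true if $x^j\ge(1-\varepsilon)\Delta_t$ for all $j\in J$. In the remaining case, pick $j\in J$ with $x^j<(1-\varepsilon)\Delta_t$. By (a), every arm $(j,\gamma)$ with $\gamma\ni t$ has margin at least $\varepsilon\Delta_t$ over $\mu_t+x$. By (4), these arms together contribute at least $1$. Therefore

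$$C_\infty(\mu)\le H\Big(\frac1{(1-\varepsilon)^2\kappa_J}+\frac q{\varepsilon^2h}\Big). \tag{5}$$

#### 3.3.3 Producing the shortlists

Now let $n$ be any weights that are feasible for an $s$-answer. Let $S'_t$ be the set of members of $S_t$ that dominate $t$, and let $W_t$ be their total weight. Put $m=\min(s,q)$. We claim that

$$\frac1{m\,n_t}+\frac1{W_t}\le\Delta_t^2. \tag{6}$$

For $s=1$ this is (2). For $\Sigma=I$, at most $m$ coordinates $j$ occur among the arms $(j,\gamma)\in S'_t$. Let $x$ equal $y\in[0,\Delta_t]$ in these coordinates and $0$ elsewhere. The arms of $S_t\setminus S'_t$ have zero margin over $\mu_t+x$, so (Add) and (a) give

$$m\,n_ty^2+W_t(\Delta_t-y)^2\ge1 .$$

Minimizing over $y$ proves (6). By the Cauchy–Schwarz inequality,

$$n_t+W_t\ge(1+1/\sqrt m)^2\,\Delta_t^{-2}. \tag{7}$$

It remains to control the overlap between lists. Call $t$ *spoiled* if $S'_t\cap S'_u\ne\emptyset$ for some $u$ with $|u|<|t|$. By (b), two arms with a common Pareto dominator lie on one chain, so their values of $|\cdot|$ differ. The sets $S'_t$ of the unspoiled arms are therefore pairwise disjoint.

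An arm $u$ can only spoil the deeper elements of at most $s$ chains. On each chain, the values $\Delta_t^{-2}$ of these elements sum to at most $\Delta_u^{-2}/(B-1)$. So the spoiled arms contribute at most $sH/(B-1)$ to $H$. Summing (7) over the unspoiled arms gives

$$C_s(\mu)\ge H\Big(1-\frac s{B-1}\Big)\Big(1+\frac1{\sqrt m}\Big)^2. \tag{8}$$

Divide (8) by (5), let $B,h\to\infty$, and then let $\varepsilon\to0$. This proves Lemma 4. ∎

The model has at most $(d+1)B^{3h}$ arms. To come within a given distance of the bound, we may take $h$ independent of $s$ and $B$ proportional to $s$. The loss therefore persists when the lists may be as long as a small power of $K$. The ties between coordinates are not essential either, since $C_s^{-1/2}$ is Lipschitz in $\mu$ by the triangle inequality.

### 3.4 Shortening the lists in dimensions 2 and 3

Here $\Sigma=I$. The next two lemmas complete Theorem 2.

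**Lemma 5 (Dimension 2).** $\rho_{2,s}=1+1/s$.

*Proof.* Let $n$ be feasible for the full lists. Number the Pareto arms $1,\dots,p$ by increasing first coordinate, hence by decreasing second coordinate. Fix a non-Pareto arm $i$ and put

$$\alpha_k=\frac{(\mu_k^1-\mu_i^1)_+^2}{1/n_i+1/n_k},\qquad\beta_k=\frac{(\mu_k^2-\mu_i^2)_+^2}{1/n_i+1/n_k},\qquad\alpha_0=\beta_{p+1}=0 .$$

These are the costs of putting $i$ above $k$ in each coordinate.

We first show that $\alpha_k+\beta_{k+1}\ge1$ for $0\le k\le p$. These are the constraints attached to the phantom systems of Hunter and McClosky (2016). If one fails, some $\lambda$ with $\|\mu-\lambda\|_n<1$ has $\lambda_i^1>\lambda_k^1$ and $\lambda_i^2>\lambda_{k+1}^2$, where a condition on index $0$ or $p+1$ is void. By (Rem), the Pareto arms stay incomparable on the segment from $\mu$ to $\lambda$. Two points of the plane that share a coordinate are comparable, so the Pareto arms keep their order in both coordinates. Thus none of them dominates $i$ in $\lambda$, which contradicts feasibility.

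For $a\in[s]$, let $k_a$ be the first index with $\alpha_{k_a}\ge a/(s+1)$. It exists because $\alpha_p\ge1$, and it satisfies $\beta_{k_a}\ge1-a/(s+1)$. Take $S_i=\{k_1,\dots,k_s\}$.

Suppose that no member of $S_i$ dominates $i$ in a model $\lambda$. Let $a$ be the largest index with $\lambda_i^1>\lambda_{k_a}^1$, or $0$ if there is none. If $a<s$, then $\lambda_i^2>\lambda_{k_{a+1}}^2$. Adding the costs of the two coordinates gives, also when $a=s$,

$$\|\mu-\lambda\|_n^2\ge\frac a{s+1}+1-\frac{a+1}{s+1}=\frac s{s+1}.$$

So $(1+1/s)\,n$ is feasible for these lists.

For the lower bound, fix $b\ge2$. Take the Pareto arms $(\sqrt u,\sqrt{1-u})$ for $u\in\{0,1/b,\dots,1\}$, and put $N$ arms at the origin. Every point of squared norm at most $1-1/b$ is dominated by a Pareto arm. Give weight $\sqrt N$ to each Pareto arm and weight $(\sqrt{1-1/b}-2N^{-1/4})^{-2}$ to each other arm. If $\|\mu-\lambda\|_n<1$, each arm $k$ moves by less than $n_k^{-1/2}$, and for large $N$ this leaves the Pareto set unchanged. Hence $C_\infty\le(1+o(1))N/(1-1/b)$ as $N\to\infty$.

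The values $u$ of any $s$ listed arms cut $[0,1]$ into intervals, and one of them, $[u',u'']$, has length at least $1/(s+1)$. All listed arms have zero margin over $x=(\sqrt{u'},\sqrt{1-u''})$, and $\|x\|^2\le s/(s+1)$. So (Add) gives $C_s\ge(1+1/s)N$. Let $N\to\infty$ and then $b\to\infty$. ∎

The following lemma is proved in Appendix B.

**Lemma 6 (Dimension 3).** *We have $\limsup_{s\to\infty}\rho_{3,s}\le4$ and $\rho_{3,1}<12$.*

## 4 CONCLUSION

We measured the cost of saying which arm dominates which. With two objectives, a few candidates per rejected arm are nearly free. With three or more, no stopping rule that certifies each rejection from a bounded number of Pareto arms can be asymptotically optimal on all instances. From five objectives on, naming a single dominator costs exactly $4\kappa(\Sigma)$ in the worst case.

Some constants remain undetermined. The equality $\rho_{d,1}=4d$ fails for $d\le3$ and holds for $d\ge5$, and we do not know which occurs for $d=4$. We also do not know $\rho_{3,s}$ for finite $s$. For $d\ge5$ and $s\ge2$, our bounds differ by a factor smaller than $4$. Finally, our results concern the limit $\delta\to0$, and the price at moderate confidence may be different.

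## References

- P. Auer, C.-K. Chiang, R. Ortner and M. Drugan (2016). Pareto front identification from stochastic bandit feedback. *AISTATS*.
- é. crepon, A. Garivier and W. M. Koolen (2024). Sequential learning of the Pareto front for multi-objective bandits. *AISTATS*; arXiv:2501.17513.
- R. Degenne and W. M. Koolen (2019). Pure exploration with multiple correct answers. *NeurIPS*.
- P. F. Dietz (1982). Maintaining order in a linked list. *STOC*.
- G. Feldman and S. R. Hunter (2018). SCORE allocations for bi-objective ranking and selection. *ACM Transactions on Modeling and Computer Simulation*.
- A. Garivier and E. Kaufmann (2016). Optimal best arm identification with fixed confidence. *COLT*.
- D. S. Hochbaum and W. Maass (1985). Approximation schemes for covering and packing problems in image processing and VLSI. *Journal of the ACM*.
- S. R. Hunter and B. McClosky (2016). Maximizing quantitative traits in the mating design problem via simulation-based Pareto estimation. *IIE Transactions*.
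- E. Kaufmann, W. M. Koolen and A. Garivier (2018). Sequential test for the lowest mean: from Thompson to Murphy sampling. *NeurIPS*.
- C. Kone, M. Jourdan and E. Kaufmann (2025). Pareto set identification with posterior sampling. *AISTATS*; arXiv:2411.04939.
- C. Kone, E. Kaufmann and L. Richert (2023). Adaptive algorithms for relaxed Pareto set identification. *NeurIPS*; arXiv:2307.00424.
- C. Kone, E. Kaufmann and L. Richert (2025). Constrained Pareto set identification with bandit feedback. arXiv:2506.08127.
- B. Xue, J. Cheng, Y. Wan and S. Qiu (2026). When more objectives make identification easier: the role of preferences and feedback. arXiv:2610.18577.

## A Proof of Proposition 1: Optimal sample complexity

For an answer $A$, let $\neg A$ be the set of models for which it is wrong.

**Lower bound.** We follow Degenne and Koolen (2019). Let $0<C<C'<C_s(\mu)$ and $t=\lfloor2C\log(1/\delta)\rfloor$, and fix an answer $A$. Consider the convex hull of the vectors $(\mathrm{KL}(\mu_k,\lambda_k))_{k\in[K]}$ for $\lambda\in\neg A$. It contains a vector whose entries are all below $1/(2C')$. Otherwise a separating hyperplane would give feasible weights of total $C'$. Let $\pi$ be the corresponding finitely supported distribution on $\neg A$.

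Let $\Lambda$ be the $\pi$-average of the log-likelihood ratios of $\mu$ against $\lambda$ after $t$ rounds, with sampling continued arbitrarily after $\tau$. Under $\mu$, it is at most $t/(2C')$ plus a martingale term of variance $O(t)$. Let $F$ be the event that the learner answers $A$ by time $t$. Jensen's inequality gives $\delta\ge\mathbb E_\mu[\mathbf 1_Fe^{-\Lambda}]$, and Chebyshev's inequality then gives

$$\mathbb P_\mu(F)\le\delta\,e^{t/(2C')+t^{2/3}}+O(t^{-1/3})\longrightarrow0 .$$

There are finitely many answers, so $\mathbb P_\mu(\tau\le t)\to0$. Let $C\uparrow C_s(\mu)$.

**Upper bound.** As a fallback, use uniform sampling with anytime confidence boxes of risk $\delta/2$, until one answer is correct on the whole box. Put $\ell=\log(2/\delta)$. At a regular model, the fallback takes $O(\ell)$ rounds in expectation.

For small $\delta$, put $\eta=\ell^{-1/16}$ and pull each arm $\lceil\sqrt\ell\rceil$ times, obtaining empirical means $y$. If $C_s(y)\le\ell$, choose an answer $A$ and weights $n$ that attain $C_s(y)$. Draw $N_k=1+\lfloor2(1+\eta)\ell n_k\rfloor$ fresh samples from each arm $k$, with empirical means $z$. Answer $A$ if

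$$\inf_{\lambda\in\neg A}\|z-\lambda\|_N^2\ge(2+\eta)\ell .$$

In all other cases, run the fallback on fresh samples.

The variable $\|z-\mu\|_N^2$ is chi-square with $Kd$ degrees of freedom. So for large $\ell$, a wrong answer passes the test with probability at most $e^{-\ell}=\delta/2$.

Outside an event of probability $o(\ell^{-2})$, all entries of $y-\mu$ are at most $\ell^{-1/8}$ in absolute value. The triangle inequality then gives $|n|\le C_s(\mu)+o(1)$ and

$$\inf_{\lambda\in\neg A}\|z-\lambda\|_N\ge\sqrt{2(1+\eta)\ell}\,\big(1-O(\ell^{-1/8})\big)-\|z-\mu\|_N .$$

So the test passes with probability tending to $1$. The second stage never uses more than $O(\ell^2)$ samples. Hence $\mathbb E_\mu[\tau]\le(2C_s(\mu)+o(1))\ell$. ∎

## B Proof of Lemma 6: Shortening the lists in dimension 3

Let $P=p(\mu)$, let $n$ attain $C_\infty(\mu)$ with full lists, and put $r_i=n_i^{-1/2}$ for $i\notin P$. Condition (Add) says that

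$$\sum_{k\in P}n_km_k(z)^2\ge1-\|z-\mu_i\|^2/r_i^2\qquad\text{for all }z\in\mathbb R^3. \tag{9}$$

By Lemma 2, buying a dominator for $i$ costs at most $12n_i$. Fix $\varepsilon\in(0,1)$ and put $\eta=1/20$. We build new weights, starting from zero. All constants in $O(\cdot)$ are absolute.

**Separating the scales.** If $r_i\le(1+\varepsilon)\Delta_i$, buy a dominator for $i$, at a cost of at most $4(1+\varepsilon)^2n_i$. For the other non-Pareto arms we use the shifting device of Hochbaum and Maass (1985). Put $G=2/\varepsilon$ and $Q=\lceil1/\varepsilon\rceil$, and sort these arms by the residue of $\lfloor\log_Gr_i\rfloor$ modulo $Q$. Buy dominators for the class of least total weight, at a cost of at most $12\varepsilon|n|$.

Call the remaining non-Pareto arms *active*. The removed class divides them into *bands*, ordered by increasing $r_i$. Within a band, the $r_i$ differ by a factor of at most $G^Q$. If $u$ lies in a lower band than $i$, then

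$$\Delta_u<r_u\le\varepsilon r_i/2<r_i-\Delta_i. \tag{10}$$

Attach each Pareto arm to the lowest band in which it dominates an arm, if there is one.

**The new weights.** Each active arm $i$ receives $4n_i$. The Pareto arms receive three kinds of weight.

1. Every Pareto arm $k$ receives $2n_k$.
2. If $k$ is attached to band $b$, it also receives $w_bN_k$. Here $w_b=\varepsilon\min_{i\in b}n_i$, and the $N_k$ are independent Poisson variables with means $2n_k/w_b$.
3. Consider each active arm $u$, each scale $a\in\{Gr_u,2Gr_u,4Gr_u,\dots\}$ and each coordinate $j$. For the other two coordinates, consider each pair $y$ of multiples of $\eta a/2$ in $[0,4a]$. Among the Pareto arms that are at least $\mu_u+y$ in those two coordinates, if there are any, take one whose $j$-th coordinate is largest. This arm is a *helper* and receives $4/(\eta a)^2$.

The helpers of $u$ cost $O(n_u/G^2)$ in total. So the expected weight spent so far is at most $(4+O(\varepsilon))|n|$, and (Rem) holds.

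**Test points.** Fix an active arm $i$ in band $b$. With its new weight, (Add) holds whenever $\|x\|\ge r_i/2$. For any other $x$, round the coordinates of $x_+$ up to multiples of $\eta r_i$ and add $\mu_i$. This gives one of at most $11^3$ *test points* $z$, with $z\succeq\mu_i+x$. Margins are non-increasing in the point. So it suffices to find, for each test point, a bounded number of Pareto arms whose new weights times $m_k(z)^2$ sum to at least $1$.

Fix a test point $z$. Let $z^+=z+\eta r_i\mathbf 1$, and let $D$ be the set of Pareto arms with positive margin over $z^+$. All of them dominate $i$. Since $\|z^+-\mu_i\|\le(1/2+2\sqrt3\,\eta)r_i$, inequality (9) and the definition of $D$ give

$$\sum_{k\in D}2n_km_k(z)^2\ge1.08,\qquad \eta r_i\le m_k(z)\le r_i\quad\text{for }k\in D. \tag{11}$$

**Case 1.** Suppose that some $k\in D$ dominates an arm $u$ of a lower band, and that $\mu_u$ is at least $\mu_i-r_i\mathbf 1$ in two coordinates. Let $j$ be the third coordinate, and choose the scale $a$ of $u$ with $a\le r_i<2a$. In the two coordinates, $(z^+-\mu_u)_+$ is at most $4a$. Round it down to a pair $y$ of the grid.

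Arm $k$ is a candidate for the corresponding helper. So that helper is at least $z^+$ in coordinate $j$, and at least $z^+-(\eta a/2)\mathbf 1$ in the other two. Its margin over $z$ is at least $\eta a/2$, and it suffices on its own.

**Case 2.** Suppose that Case 1 does not apply. Call $k\in D$ *old* if it is attached to a band lower than $b$. The other members of $D$ are attached to $b$. We claim that all but at most six old arms satisfy $n_k\ge n_i/2$.

Let $k$ be old, and let $u$ be an arm of a lower band that it dominates. Then $\mu_u$ is below $\mu_i-r_i\mathbf 1$ in two coordinates. Let $j$ be the third, and let $M_j$ be the largest $j$-th coordinate of a Pareto arm dominating $i$. Every such arm exceeds $u$ by more than $\Delta_u$ in the other two coordinates, so $M_j\le\mu_u^j+\Delta_u$. Applying (9) along $e_j$ gives $M_j\ge\mu_i^j+r_i$. With (10), we obtain

$$M_j\ \ge\ \mu_k^j\ \ge\ \mu_u^j\ \ge\ M_j-\Delta_u\ >\ \mu_i^j+\Delta_i .$$

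Thus $\mu_k^j\in[M_j-r_i,M_j]$. Moreover, the margin of $k$ over $\mu_i$ is attained in a coordinate $j'\ne j$, where $\mu_k^{j'}\in[\mu_i^{j'},\mu_i^{j'}+r_i]$.

Two old arms $k,l$ with the same pair $(j,j')$ therefore differ by at most $r_i$ in both of these coordinates. Order them by the remaining coordinate and apply (3). This gives $1/n_k+1/n_l\le2r_i^2$, so both weights are at least $n_i/2$. There are six pairs $(j,j')$, which proves the claim.

Now consider

$$Y=\sum_{k\in D\text{ old}}2n_km_k(z)^2+\sum_{k\in D\text{ not old}}w_bN_km_k(z)^2 .$$

By (11), $\mathbb EY\ge1.08$ and $\operatorname{Var}Y\le w_br_i^2\,\mathbb EY\le\varepsilon\,\mathbb EY$. Chebyshev's inequality gives $\mathbb P(Y<1)=O(\varepsilon)$. With at most six exceptions, every nonzero term of $Y$ is at least $\theta=\varepsilon\eta^2G^{-2Q}$. So when $Y\ge1$, at most $s_0=6+\lceil1/\theta\rceil$ of its terms already sum to at least $1$.

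**Completing the lists.** If $Y<1$ for some test point of $i$, buy a dominator for $i$. The expected cost of these purchases is $O(\varepsilon)|n|$. Otherwise, list the arms selected for the test points of $i$. Some outcome of the Poisson variables then gives

$$C_s(\mu)\le(4+O(\varepsilon))\,C_\infty(\mu)\qquad\text{for }s=11^3s_0 .$$

Since $s_0$ depends only on $\varepsilon$, the first assertion follows.

**A single dominator.** Repeat the argument with the one test point $z=\mu_i+(r_i/2)\mathbf 1$, which dominates $\mu_i+x$ whenever $\|x\|<r_i/2$. Use $12n_k$ in place of $2n_k$ in the weights of kinds 1 and 2. Inequality (11) remains true with this change, because $12(1-3\cdot0.55^2)\ge1.08$.

When $Y\ge1$, one of its terms is at least $1/s_0$. So after multiplying the weights of kinds 1 and 2 by $s_0$, a single arm suffices in both cases. Fix $\varepsilon$ so that the factor $4+O(\varepsilon)$ is at most $5$, and put $\phi=\sum_{k\in P}n_k/|n|$. Together with Lemma 2, this gives

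$$\frac{C_1(\mu)}{C_\infty(\mu)}\le\min\{5+24s_0\phi,\ 12-11\phi\}.$$

The maximum of the right-hand side over $\phi\in[0,1]$ is smaller than $12$. ∎
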